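# SEQUENTIAL BALANCING CAN BE ARBITRARILY INEFFICIENT FOR BUDGET ALLOCATION WITH INPUT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the selection of the design with the best worst-case mean among $k$ designs and $m$ input scenarios, with independent normal outputs. The robust optimal computing budget allocation (OCBA) rule consists of one balance equation and a family of equal-rate equations, and it is run by restoring these equations sequentially. We ask what fraction of the optimal rate this secures. For given means, the worst efficiency of a solution of the equations, over all variances, is exactly $\max\{1-\kappa,0\}$, where $\kappa$ is an explicit function of the means. The sequential procedure does not avoid poor allocations. For all $k\ge3$ and $m\ge2$, there is an open set of means on which the procedure, run with sample means and variances, almost surely has long-run efficiency $O(\varepsilon)$ when one particular standard deviation is $\varepsilon$ and the others lie in $[1,2]$. Run with the true parameters, it can have efficiency $O(m^{-1/2})$ with nearly equal variances and $k$ of order $m$.

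## 1 INTRODUCTION

Ranking and selection (R&S) uses stochastic simulation to identify the best of finitely many designs. Its main approaches are the indifference-zone approach (Kim and Nelson 2001), the value of information approach (Chick and Inoue 2001) and OCBA (Chen et al. 2000). In the classical problem, the rate-optimal allocation is determined by a balance equation and equal-rate equations (Glynn and Juneja 2004). Procedures that restore these equations one iteration at a time converge to it (Li and Gao 2021, Chen and Ryzhov 2023).

Under input uncertainty, designs can be compared by their worst mean over $m$ input scenarios (Fan et al. 2020). Gao et al. (2016, 2017) extended the equations to this problem. Their rule, $OCBA_R$, concentrates the budget on $k+m-1$ critical scenarios. Kaufmann and Koolen (2017) found the same support for game trees of depth two, and Wan et al. (2024) derived a simpler rule on it. Li et al. (2025) showed that sequential procedures may settle on scenarios other than the critical ones.

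The same equations arise in selecting a top subset of designs (Gao and Chen 2015), and the work closest to ours belongs to that setting. Zhang et al. (2023) observed that the equations are incomplete. You et al. (2023) showed by example that they are not sufficient, gave exact conditions using dual variables or a partition into separately balanced groups, and warned that algorithms relying on the overall balance are likely to fail. To our knowledge, the size of the possible loss has not been determined, and the balancing procedure has not been proved to fail. The second point does not follow from insufficiency, because the procedure samples only the currently weakest comparison and might never reach a poor solution.

This study addresses both points. We find the exact worst-case efficiency of the equations. We then prove that the sequential procedure can be arbitrarily inefficient even though it identifies every critical scenario correctly. On an open set of means, reducing the variance of a single scenario drives its long-run efficiency to zero. When the true parameters are used, a loss of order $\sqrt m$ occurs even with nearly equal variances.

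Section 2 sets up the problem. Section 3 treats the solutions of the equations, Section 4 treats the sequential procedure, and Section 5 concludes.

## 2 PROBLEM SETTING

There are $k$ designs, each with $m$ scenarios. All outputs are independent and normal with positive variances. The worst-case scenario of a design is the one with the largest mean, and the best design has the smallest worst-case mean. We assume that the best design is unique and that every other design has a unique worst-case scenario.

Let $S_1$ be the $m$ scenarios of the best design, and $S_2$ the $k-1$ worst-case scenarios of the other designs. Scenario $i$ has mean $J_i$, variance $\sigma_i^2$ and sample mean $\bar J_i$, and receives a proportion $\alpha_i$ of the budget $T$. The indices $j$ and $l$ range over $S_1$ and $S_2$ respectively, and $\delta_{jl}=J_l-J_j>0$. Define

$$I_{jl}=\frac{\delta_{jl}^2}{\sigma_j^2/\alpha_j+\sigma_l^2/\alpha_l},\qquad R(\alpha)=\min_{j,l}I_{jl}.$$

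$OCBA_R$ aims to maximize $APCS=1-\sum_{j,l}P\{\bar J_j>\bar J_l\}$, a lower bound on the probability of correct selection. For a fixed allocation, $1-APCS=\exp\{-TR(\alpha)/2+o(T)\}$. We therefore define the *efficiency* of $\alpha$ as

$$\operatorname{eff}(\alpha)=R(\alpha)/R^*,\qquad R^*=\max_\alpha R(\alpha).$$

Since $R$ is nondecreasing and homogeneous of degree one, equal allocation over all $km$ scenarios has efficiency at least $1/(km)$.

Call $\alpha$ *balanced* if its support is $S_1\cup S_2$ and

$$\sum_{j}\frac{\alpha_j^2}{\sigma_j^2}=\sum_l\frac{\alpha_l^2}{\sigma_l^2},\tag{1}$$

$$\min_l I_{jl}=R(\alpha)\ \text{ for all } j,\qquad \min_j I_{jl}=R(\alpha)\ \text{ for all } l.\tag{2}$$

These are the conditions stated as sufficient for asymptotic optimality in Theorem 2 of Gao et al. (2016).

For $\alpha$ with support $S_1\cup S_2$, put $v_i=R(\alpha)\sigma_i^2/\alpha_i$. Maximizing $R$ is then equivalent to

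$$\min_{v>0}\ V(v)=\sum_{i\in S_1\cup S_2}\frac{\sigma_i^2}{v_i}\qquad \text{s.t.}\quad s_{jl}:=\delta_{jl}^2-v_j-v_l\ge0\ \text{ for all } j,l.\tag{3}$$

By strict convexity, (3) has a unique solution $v^*$, and $\operatorname{eff}(\alpha)=V(v^*)/V(v)$. Condition (2) says that the matrix $(s_{jl})$ has a zero in every row and every column.

## 3 SOLUTIONS OF THE OPTIMALITY CONDITIONS

We first identify what (1) and (2) leave out. Starting from zero, lay intervals of lengths $\alpha_j^2/\sigma_j^2$ end to end, in increasing order of $J_j$. Do the same for $S_2$, breaking ties arbitrarily. Call $(j,l)$ *matched* if the two intervals overlap in positive length. At most $k+m-2$ pairs are matched.

**Theorem 1** *An allocation with support $S_1\cup S_2$ maximizes $R$ if and only if (1) holds and $I_{jl}=R(\alpha)$ for every matched pair.*

*Proof.* A *plan* is a nonnegative matrix $\gamma$ with row sums $\sigma_j^2/v_j^2$ and column sums $\sigma_l^2/v_l^2$. These sums are proportional to $\alpha_i^2/\sigma_i^2$, so plans exist exactly when (1) holds. By the Karush-Kuhn-Tucker conditions for (3), $v$ is optimal if and only if some plan has $\sum\gamma_{jl}s_{jl}=0$.

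Every plan satisfies $\sum\gamma_{jl}s_{jl}=\sum\gamma_{jl}(J_l-J_j)^2-V(v)$. Among plans with given marginals, the cost $\sum\gamma_{jl}(J_l-J_j)^2$ is minimized by the plan that pairs mass in increasing order (Hoffman 1963). The support of that plan is the set of matched pairs. ∎

The next theorem measures the cost of imposing only (1) and (2). Let $\rho_1$ and $\rho_2$ be the ranges of the means in $S_1$ and $S_2$, and put

$$\delta=\min_{j,l}\delta_{jl},\qquad \kappa=2\rho_1\rho_2/\delta^2 .$$

**Theorem 2** *Fix the means.*

*(a) If $\kappa<1$, every balanced allocation has efficiency at least $1-\kappa$. This is the infimum over all variances and all balanced allocations.*

*(b) If $\kappa\ge1$, then for every choice of variances there are balanced allocations with efficiency arbitrarily close to zero.*

*Proof.* Let $\alpha$ be balanced and $\kappa<1$. Given $(j,l)$, choose $j'$ and $l'$ with $s_{jl'}=s_{j'l}=0$. Then

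$$s_{jl}\le s_{jl}+s_{j'l'}-s_{jl'}-s_{j'l}=-2(J_j-J_{j'})(J_l-J_{l'})\le\kappa\delta^2 .$$

Hence $v_j+v_l\ge(1-\kappa)\delta_{jl}^2\ge(1-\kappa)(v_j^*+v_l^*)$. Summing this against a plan gives $V(v)\ge(1-\kappa)\sum_i\sigma_i^2v_i^*/v_i^2$. By the Cauchy-Schwarz inequality, the last sum is at least $V(v)^2/V(v^*)$. Thus $\operatorname{eff}(\alpha)\ge1-\kappa$.

For the remaining claims, scale the means so that $\delta=\delta_{j_0l_0}=1$. Put $a_j=J_{j_0}-J_j$ and $b_l=J_l-J_{l_0}$. Take $\theta\in[0,\kappa]$ with $\theta<1$, and $x\in(0,1-\theta)$. Define

$$\varphi_j=\min\{2\rho_2a_j,\theta\},\qquad \psi_l=\min_j\,(2a_jb_l-\varphi_j),$$

$$v_j=a_j^2+2a_j+\varphi_j+x,\qquad v_l=(1+b_l)^2+\psi_l-x .$$

Then $s_{jl}=2a_jb_l-\varphi_j-\psi_l\ge0$, and every column has a zero. We have $\psi_l=0$ when $b_l=\rho_2$, and $\psi_l=-\theta$ when $b_l=0$. So every row has a zero in one of these two columns, and (2) holds.

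Moreover, $v_j\ge v_{j_0}=x$ and $v_l\ge v_{l_0}=1-\theta-x$. As $x$ crosses its interval, $\sum_j\sigma_j^2/v_j^2-\sum_l\sigma_l^2/v_l^2$ moves continuously from $+\infty$ to $-\infty$. At its zero, the allocation $\alpha_i\propto\sigma_i^2/v_i$ is balanced, and

$$V(v)\ge\frac{\sigma_{j_0}^2}{x}+\frac{\sigma_{l_0}^2}{1-\theta-x}\ge\frac{(\sigma_{j_0}+\sigma_{l_0})^2}{1-\theta}.$$

If $\kappa\ge1$, letting $\theta\uparrow1$ proves (b).

If $\kappa<1$, take $\theta=\kappa$ and $\sigma_{j_0}=\sigma_{l_0}=1$, so that $V(v)\ge4/(1-\kappa)$. Let the other variances tend to zero. The feasible point with $\theta=0$ and $x=1/2$ shows that $V(v^*)\le4+o(1)$. This completes (a). ∎

In the special cases $m=1$ and $k=2$ we have $\kappa=0$, and the conditions are sufficient. All the test problems of Gao et al. (2016) have $\kappa=2(m-1)(k-2)\ge12$, so part (b) applies to each of them.

## 4 SEQUENTIAL PROCEDURE

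Following the balancing scheme of Gao and Chen (2015) and Gao et al. (2017), we consider the procedure below. Our theorems refer to it exactly as stated.

**Balancing procedure.** Simulate every scenario $n_0\ge2$ times, and then repeat the following.

1. Determine $S_1$, $S_2$ and the $\delta_{jl}$ from the sample means. With sample sizes $n_i$ and sample variances $\hat\sigma_i^2$, compute
$$v_i=\frac{\hat\sigma_i^2}{n_i},\qquad w_i=\frac{n_i^2}{\hat\sigma_i^2},\qquad I_{jl}=\frac{\delta_{jl}^2}{v_j+v_l},\qquad W=\sum_jw_j-\sum_lw_l .$$
2. Choose a pair $(j,l)$ minimizing $I_{jl}$.
3. Give $\Delta$ replications to $j$ if $W<0$, and to $l$ otherwise.

In this section $v_i$, $\delta_{jl}$ and $I_{jl}$ denote these running values. Let $\alpha(T)$ be the proportions after $T$ replications. Their efficiency is always evaluated at the true parameters.

Our problems involve a high scenario $H$ and a low scenario $L$ of the best design, a near competitor $N$ and a far competitor $F$.

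**Theorem 3** *For all $k\ge3$, $m\ge2$ and $\Delta\ge1$, there are constants $K_0$ and $C$ with the following property. Let $K\ge K_0$ and $0<\varepsilon\le1$. Suppose that the $km$ means are distinct and that:*

- *design 1 has scenarios $H$ and $L$ with means within $1/4$ of $0$ and $-K$, and its other means are below $-K^3$;*
- *designs 2 and 3 have worst-case scenarios $N$ and $F$ with means within $1/4$ of $1$ and $K^2$;*
- *designs $4,\dots,k$ have worst-case means above $K^3$;*
- *the remaining means of designs $2,\dots,k$ are below $-1$;*
- *$\sigma_N=\varepsilon$, and all other standard deviations lie in $[1,2]$.*

*Then, for every $n_0\ge2$, the balancing procedure satisfies*

$$\limsup_{T\to\infty}\operatorname{eff}(\alpha(T))\le CK^4\varepsilon\qquad\text{almost surely.}$$

Lowering $\varepsilon$ with the means fixed can only increase $R^*$. Nevertheless it makes the procedure worse than equal allocation by an unbounded factor.

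Informally, one batch on $N$ makes $W$ very negative. Until $W$ recovers, $F$ cannot be simulated, so $(H,F)$ becomes the weakest pair. The recovery is then spent on $H$, which hardly improves that pair. After $F$ is finally simulated, $(L,N)$ becomes the weakest pair and $N$ is simulated again. The proof shows that this forces $n_N\ge cn_F$, whereas the balance equation forces $n_N=O(\varepsilon T)$.

*Proof.* The constants $c>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $k$, $m$ and $\Delta$. We take $K$ large in terms of them. Statements hold almost surely at all *late* iterations, meaning after a finite random time that may depend on all the parameters. An *$i$-step* is an iteration that simulates $i$. We draw each scenario's output sequence in advance, and write $\bar J_i(s)$ and $\hat\sigma_i^2(s)$ for the statistics of its first $s$ terms.

*Step 1: the critical scenarios are identified.* Each sample mean and variance converges, either to the true value or to a frozen one. The limiting means are almost surely distinct, so the two estimated sets are eventually constant. Both sets are simulated infinitely often. Otherwise $W$ would diverge in the direction that selects the neglected set.

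Suppose that some member of these sets is simulated only finitely often. Each $I_{jl}$ converges, and its limit is finite exactly when the pair contains a frozen scenario. So all pairs chosen infinitely often have the same finite limit.

Among these pairs there is one, $(j,l)$, through which $j$ is simulated infinitely often. There is another, $(j',l')$, through which $l'$ is. Then $l$ and $j'$ are frozen, say at sizes $s$ and $s'$, and

$$\frac{s\,(\bar J_l(s)-J_j)^2}{\hat\sigma_l^2(s)}=\frac{s'\,(J_{l'}-\bar J_{j'}(s'))^2}{\hat\sigma_{j'}^2(s')}.\tag{4}$$

For each of the countably many choices of indices and sizes, the two sides are independent and continuously distributed. So (4) has probability zero.

Hence all members of both sets are simulated infinitely often, and their estimates are consistent. Every true mean in the first set is then below every true mean in the second. By the assumptions on the means, these sets are the true $S_1$ and $S_2$. Call their members other than $H,L,N,F$ *remote*.

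*Step 2: orders of magnitude.* If $(j,l)$ is chosen, then

$$v_{j'}+v_{l'}\le(\delta_{j'l'}/\delta_{jl})^2(v_j+v_l)\quad\text{for all }(j',l').\tag{5}$$

Suppose that $j\ne H$ and $l\ne N$. Adding (5) for $(j,N)$ and $(H,l)$ gives $\delta_{jl}^2<\delta_{jN}^2+\delta_{Hl}^2$. This is false at late iterations, because

$$\delta_{jl}^2-\delta_{jN}^2-\delta_{Hl}^2=2(\bar J_H-\bar J_j)(\bar J_l-\bar J_N)-\delta_{HN}^2>0 .$$

So the chosen pair contains $H$ or $N$. In particular, with $G=\log(I_{LN}/I_{HF})$,

$$G\ge0\text{ before every }F\text{-step},\qquad G\le0\text{ before every }L\text{-step}.\tag{6}$$

Applying (5) to $(H,N)$ shows that $v_H+v_N=O(K^{-2})v_i$ before every $i$-step with $i\notin\{H,N\}$. Further applications of (5) give:

- $v_L=O(K^{-2})v_F$ before an $F$-step;
- $v_F=O(K^2)v_L$ before an $L$-step;
- $v_F=O(K^{-2})v_i$ before a step on a remote $i$.

Each relation bounds other scenarios in terms of the simulated scenario $i$. Until the next $i$-step, $v_i$ changes by a factor $1+o(1)$, and no other $v$ grows by more than such a factor. Therefore, at all late iterations,

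$$v_H+v_N=O(K^{-2})v_L,\qquad v_L\asymp K^{-2}v_F,\qquad n_i=O(K^{-2})n_F\ \text{ for remote }i.\tag{7}$$

*Step 3: three estimates.* Let *cycle* $r$ begin with the $r$th $F$-step and end just before the next one. Let $G_r$ be the value of $G$ just before this cycle, and let $g_r$ be the change in $\log I_{HF}$ at its $F$-step.

Let $e_r$ be the sum of two quantities. The first is the largest absolute change of $\log I_{HF}$ over a stretch of cycle $r$ with no $F$-step. The second is the largest absolute change of $\log I_{LN}$ over a stretch of cycle $r$ with no $L$-step.

Consider the *block* of cycles $q\le r<2q$, for large $q$. Over the block, $v_F\asymp1/q$ and $v_F$ is multiplied by $1/2+o(1)$. We claim that, with sums over the block,

$$\sum_rg_r^2=O\Big(\frac1q\Big),\qquad \sum_{L\text{-steps}}(\text{change in }G)^2=O\Big(\frac1{K^2q}\Big),\qquad \sum_re_r=O\Big(\frac1K\Big).\tag{8}$$

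For a scenario with outputs $X_s$, put $Q(s)=(s-1)\hat\sigma^2(s)$. Then

$$v=\frac{Q(s)}{s(s-1)},\qquad w=\frac{s^2(s-1)}{Q(s)},\qquad 0\le Q(s)-Q(s-1)\le(X_s-\bar J(s-1))^2.\tag{9}$$

For each step, let $U$ be one plus the sum of squares of its $\Delta$ standardized outputs. The successive values of $U$ for a scenario are i.i.d. with finite moments. A late $i$-step changes $\bar J_i$ by $O(\sigma_iU/n_i)$. By (9), it changes $\log v_i$ by $O(U/n_i)$ and $v_i$ by $O(\sigma_i^2U/n_i^2)$.

Thus $|g_r|=O(U/q)$. By (7), an $L$-step changes $G$ by $O(U/(K^2q))$, and there are $O(K^2q)$ $L$-steps up to the end of the block. The strong law for $U^2$ gives the first two estimates.

Only steps on $H$ and $N$ contribute to $e_r$. By the strong law and summation by parts, the total variation of $v_H$ and $v_N$ over the block is at most of the order of their initial values, which are $O(K^{-4}/q)$. Since $v_L,v_F\ge cK^{-2}/q$, this contributes $O(K^{-2})$ to $\sum e_r$.

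It remains to bound the sum over cycles of the oscillations of $\bar J_i$, for $i\in\{H,N\}$. The sequence $\bar J_i(s)-J_i$ has the law of $B(\sigma_i^2/s)$, where $B$ is a standard Brownian motion. By (7), the cycles correspond to $q$ non-overlapping subintervals of $[0,q\beta^2]$, where $\beta=1/(Kq)$.

Mark the successive times at which $B$ has moved by $\beta$. Their spacings are i.i.d. with mean $\beta^2$. By scaling and a Chernoff bound, the probability of more than $2q$ marks in $[0,q\beta^2]$ is at most $e^{-cq}$. So almost surely there are at most $2q$ marks for all large $q$.

The oscillation over an interval containing $a$ marks is at most $(a+2)\beta$. The oscillations therefore sum to at most $6q\beta=6/K$. This proves (8).

*Step 4: many $F$-steps make $G$ negative.* Just after the $r$th $F$-step, $G=G_r-g_r$. Put $h_r=(g_r-G_r)^+$. By (6), $h_r\le|g_r|$.

Let $d_r$ be the absolute change of $G$ at the last $L$-step of cycle $r$, or zero if there is none. If there is none, then $G_{r+1}\le G_r-g_r+e_r$. Otherwise (6) gives $G_{r+1}\le d_r+e_r$. In both cases,

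$$G_{r+1}\le G_r-g_r+h_r+d_r+e_r.\tag{10}$$

We sum (10) over the block, using the following facts.

- By (8) and the Cauchy-Schwarz inequality, $\sum(d_r+e_r)=O(1/K)$.
- By (7), $\log I_{HF}$ increases over the block by $\log2+O(K^{-4})+o(1)$. Hence $\sum g_r\ge\log2-O(1/K)$.
- We have $G_{2q}\ge0$ and $G_q\le O(K^{-2})+o(1)$. Indeed, $G\le0$ before the last $L$-step preceding the block. Since then $\log I_{HF}$ has fallen by at most $o(1)$, and by (7), $\log I_{LN}$ has risen by at most $O(K^{-2})+o(1)$.

It follows that $\sum h_r\ge\log2-O(1/K)\ge2/3$.

Call the $r$th $F$-step *deep* if $h_r\ge1/(3r)$. The other steps contribute at most $1/3$ to $\sum h_r$, so $\sum_{\text{deep}}|g_r|\ge1/3$. By (8) and the Cauchy-Schwarz inequality, the block contains at least $cq$ deep steps.

*Step 5: deep steps force replications on $N$.* By (9), a late replication raises $w_i$ by at most $(3+o(1))n_i/\sigma_i^2$. If the output lies within $\sigma_i$ of $J_i$, it raises $w_i$ by at least $(2-o(1))n_i/\sigma_i^2$.

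Call a deep step *successful* if all outputs of the next iteration lie within one standard deviation of their mean. The conditional probability of this is $\pi=P\{|Z|\le1\}^\Delta$, with $Z$ standard normal. So the successful steps form an asymptotic fraction $\pi$ of the deep steps.

Consider a late successful step $r$. Since $W\ge0$ before it, just after it we have $W\ge-O(r)$ and $G\le-1/(3r)$. By (6), the next iteration does not simulate $F$.

Suppose that it simulates $H$ or $L$. Both have sample size at least $cK^2r$ by (7). The iteration therefore raises $W$ by at least $cK^2r$ and changes $G$ by $O(1/(K^2r))$. Afterwards $W>0$ and $G<0$, so the following iteration simulates a member of $S_2$ other than $F$.

In every case, cycle $r$ contains a step on $N$ or on a remote scenario. By Step 4, there have been at least $cn_F$ such steps at any late time. By (7), only $O(K^{-2})n_F$ of them are remote. Hence

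$$n_N\ge cn_F .$$

Finally, $W\ge0$ before the most recent $N$-step. This gives $n_N\le(1+o(1))\varepsilon T+\Delta$, and so $n_F=O(\varepsilon T)$. The pair $(H,F)$ then shows that $R(\alpha(T))=O(K^4n_F/T)=O(K^4\varepsilon)$. Equal allocation shows that $R^*\ge c$. ∎

The small variance makes one replication of $N$ outweigh many replications of the best design in (1). A large uncertainty set has the same effect.

**Theorem 4** *There is an absolute constant $C$ with the following property. For every integer $M\ge1$ and every $\eta\in(0,1]$, there is a problem with $m=2M$, $k=M+2$ and all variances in $[1,1+\eta]$ on which the balancing procedure, run with the true means and variances and with $\Delta=1$, satisfies*

$$\limsup_{T\to\infty}\operatorname{eff}(\alpha(T))\le C/\sqrt m .$$

*Proof.* All constants here are absolute, and $K$ is a fixed large integer.

Let $S_1$ consist of a group $H$ of $M$ scenarios with mean $0$ and a group $L$ of $M$ scenarios with mean $-K$. Let $S_2$ consist of one scenario $N$ with mean $1$ and a group $F$ of $M$ scenarios with mean $K^2$. Give all other scenarios mean $-1$. Choose the variances in $[1,1+\eta]$ to be linearly independent over the rationals.

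With true parameters, (4) would make $\sigma_l^2/\sigma_{j'}^2$ rational. So the argument of Step 1 shows that every member of $S_1\cup S_2$ is simulated infinitely often.

Within a group, the chosen pair always uses a member with the largest $v_i$. Write $v_H$, $v_L$ and $v_F$ for these largest values, and define $G$, steps and cycles by groups. Step 2 then gives (6) and (7), with no remote scenarios.

We next verify (8). The successive values of $1/v_F$ are the points of

$$\Gamma=\{s/\sigma_l^2: s\ge n_0,\ l\in F\}$$

in increasing order. By rational independence, the curve $x\mapsto(x\sigma_l^2\bmod1)_{l\in F}$ is equidistributed on the $M$-dimensional torus (Weyl 1916). The long-run average distance from $x$ to the next point of $\Gamma$ is therefore at most the mean of the minimum of $M$ independent uniform variables, which is $1/(M+1)$. Hence the squared gaps of $\Gamma$ below $x$ sum to $O(x/M)$ for large $x$. The same holds for the group $L$.

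Let $P$ be the value of $1/v_F$ at the start of the block. Then $q\sim P\sum_{l\in F}\sigma_l^2\asymp MP$, and $v_F$ asymptotically halves over the block. Each $g_r$ is at most the corresponding gap divided by $P$, so

$$\sum_r g_r^2=O\big(1/(MP)\big)=O(1/q).$$

Since $1/v_L\asymp K^2P$, the same calculation for $L$ gives the second estimate in (8). The third follows from (7), because $v_H$ and $v_N$ are now nonincreasing. Step 4 therefore yields at least $cq$ deep steps in the block.

After a deep step, $W\ge-O(P)$ and $G\le-1/(6q)$. If the next step is not on $N$, it is on $H$ or $L$, and it raises $W$ by at least $cK^2P$. The step after that is then on $N$, unless $G$ has become nonnegative.

This exception requires an $L$-step that changes $G$ by at least $1/(6q)$. By (8), there are only $O(q/K^2)$ such steps. Thus the block contains at least $cq$ steps on $N$, and $n_N\ge cM/v_F$ at all late times.

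Members of a group have comparable sample sizes, so $n_j=O(T/M)$ for every $j\in S_1$. Hence $\sum_jw_j=O(T^2/M)$. Since $W\ge0$ before each $N$-step, $n_N=O(T/\sqrt M)$. It follows that

$$R(\alpha(T))\le\frac{K^4}{v_FT}=O(M^{-3/2}).$$

Equal allocation over the $3M+1$ critical scenarios shows that $R^*\ge c/M$. ∎

On these problems a budget of order $k+m$ per unit of error exponent is enough, while the allocation produced by the procedure needs at least order $(k+m)^{3/2}$.

## 5 CONCLUSIONS

With input uncertainty, the balance and equal-rate equations guarantee exactly the fraction $\max\{1-\kappa,0\}$ of the optimal rate, and Theorem 1 gives the conditions that they omit. Restoring the equations sequentially can lose an unbounded factor, even after all critical scenarios have been found.

Our sequential results concern the long-run sampling proportions and do not bound the finite-budget error probability of the adaptive procedure. They use widely separated gaps, and the constants are not optimized. We have not shown that the orders $\varepsilon$ and $m^{-1/2}$ are the worst possible, or that Theorem 4 persists when the parameters are estimated.
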